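\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\erf}{erf}

\title{Monotone Sojourn Times in On-demand Ride-hailing Platforms:\\ A Convexity Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ride-hailing game of Li, Dimakis and Courcoubetis, drivers choose where to work, customers may abandon, and the platform sets two matching radii in each region. Their main theorem states that, under their spatial Poisson formulas for waiting and pick-up, the optimal radii make a driver's sojourn time strictly increasing in the driver supply rate. It concludes that the game has a unique stationary equilibrium. We give a short, self-contained proof of the monotonicity, including the existence, uniqueness and equation of the optimal radii. The idea is to describe a dispatch policy by the probability that a driver waits and by the mean wait. In these coordinates the objective is, by inspection, convex in the policy and strictly increasing in the supply rate. The conclusion about equilibria needs two corrections, and we show by examples that neither can be omitted. We prove that an equilibrium always exists if supply is allowed to reach demand, that its supply rates are always unique, and that its repositioning rates are unique if the travel times have no ties.
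\end{abstract}

\section{Introduction}

A ride-hailing platform must decide how far it will send a driver to collect a customer. A small matching radius keeps drivers idle, and a large one spends their time on long pick-ups. The second effect can reinforce itself: long pick-ups deplete the pool of idle drivers, which makes pick-ups longer still. This is the Wild Goose Chase of \citet{castillo}.

\citet{ldc}, hereafter LDC, study this phenomenon in a mean field game with several regions, strategic repositioning and impatient customers. With fixed radii, the time that a driver needs to serve a customer can fall as the supply rate rises, and several equilibria can coexist. Their remedy is to choose, at each supply rate, the radii that minimize waiting plus pick-up time. Their main theorem (Theorem~4.2, which builds on their Proposition~4.1) says that the minimized time is strictly increasing and that there is consequently a unique equilibrium.

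The proof in LDC, the only one we know of, passes to a constrained problem in three variables involving the error function. It examines the limits of the objective, applies the envelope theorem, and obtains an explicit derivative. The boundary analysis, the uniqueness of the critical point and the sign of the derivative are left to the reader.

Our proof replaces these steps by one identity. Instead of the radii, we use the probability $p$ that a driver has to wait and the mean waiting time $w$. At supply rate $x$, waiting plus pick-up time is then
\[
w+\frac1v\int_0^\infty\Big[\big(e^{-\pi(b-x)r^2/\theta}-p\big)^+
+\Big(p-b\int_0^{\pi wr^2}e^{-xs}\dif s\Big)^+\Big]\dif r ,
\]
where $b$ is the demand rate, $\theta$ the abandonment rate and $v$ the speed. The integrand increases with $x$, and hence so does the minimum over $(p,w)$. The integrand is also convex in $(p,w)$, so a unique critical point is the unique minimizer.

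Our contributions are as follows.
\begin{itemize}
\item For the spatial Poisson formulas in which LDC state their theorem, we prove the characterization of the optimal radii and the strict monotonicity for all parameter values (Proposition~\ref{prop:radii} and Theorem~\ref{thm:main}(a)). We never differentiate with respect to the supply rate.
\item We derive the consequences for equilibria from one inequality (Lemma~\ref{lem:br}). It also yields LDC's description of equilibria as Karush--Kuhn--Tucker (KKT) points.
\item We show that the assertion of a unique equilibrium is false as literally stated, and we prove a corrected form (Theorem~\ref{thm:main}(b,c)). For existence with a large fleet, one must admit \emph{saturated} regions, in which supply equals demand. Supply rates are always unique. Repositioning rates are unique exactly when a minimum-cost flow problem has a unique solution, which is the case for almost all travel times.
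\end{itemize}

\subsection{Literature Review}

Three lines of work bear on this paper.

\textbf{Repositioning.} \citet{braverman} treat empty-car routing controlled by the platform, and \citet{afeche} treat strategic drivers. Our model, and the statements about optimal radii and monotonicity, are those of LDC. Recently, \citet{lwc} studied convergence and uniqueness in a different repositioning game, with discounting and without matching radii.

\textbf{Matching Radii.} Limiting the radius was considered by \citet{castillo} and \citet{yang}. In a different queueing model, \citet{xu} showed that adapting the radius can remove the backward bend of the supply curve. The closest argument to ours is in Appendices~C and~D of LDC. They also change variables, using $\sqrt{-\log p}$, the density $xw$ of idle drivers, and a third variable tied to the first by a constraint that depends on $x$. Our step is to use $p$ and $w$ themselves and to leave the integrals unevaluated.

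\textbf{Mean Field Games.} The logarithmic potential in our existence proof is due to \citet{cd20,cd23} and is the one used by LDC. The treatment of extra waiting at capacity as a Lagrange multiplier is also from \citet{cd20}. Our uniqueness proof adapts the familiar monotonicity argument for traffic equilibria \citep{smith} and mean field games \citep{ll}. We claim no novelty for these methods. We use no result from any of these papers, and rely only on calculus and linear programming duality.

\subsection{Paper Organization}

Section~\ref{sec:game} defines the game and analyzes it for increasing delays. Section~\ref{sec:match} proves the identity above, and Section~\ref{sec:opt} deduces the main theorem. Section~\ref{sec:ex} gives the two counterexamples, and Section~\ref{sec:concl} concludes. The appendices treat ties and the interpretation of saturated regions.

\section{Mean Field Game Model}\label{sec:game}

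\subsection{Rates, Sojourn Times and Rewards}

A mass $m>0$ of drivers circulates among regions $1,\dots,N$. Customers arrive in region $i$ at rate $b_i>0$ and ask to go to $j$ with probability $q_{ij}$. Travel from $i$ to $j$ takes mean time $t_{ij}>0$. A ride from $i$ thus lasts $t_i=\sum_jq_{ij}t_{ij}$ on average, and it pays $c_it_i$, where $c_i>0$.

\textbf{Mass Rates.} Let $x_{ii}$ be the \emph{supply rate}, at which drivers choose to serve region $i$. For $j\ne i$, let $x_{ij}$ be the rate at which they drive empty from $i$ to $j$. The stationary rate vectors form the cone
\[
K=\Big\{x\in\mathbb R_+^{N^2}:\ \sum_jx_{ij}=\sum_{j\ne i}x_{ji}+\sum_jq_{ji}x_{jj}\ \text{ for all } i\Big\}.
\]
The total reward rate is $W(x)=\sum_ic_it_ix_{ii}$. It is positive somewhere on $K$, since one can serve region $1$ and always return there empty.

\textbf{Sojourn Times.} Let $f_i(x_{ii})>0$ be a driver's mean waiting plus pick-up time in region $i$. Supply cannot exceed demand, so $x_{ii}\le b_i$. Region $i$ is \emph{saturated} if $x_{ii}=b_i$. In that case additional drivers can only lengthen the queue. The sojourn times are therefore
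\begin{equation}\label{eq:T}
T_{ij}=t_{ij}\quad(j\ne i),\qquad T_{ii}=t_i+f_i(x_{ii})+\lambda_i,
\end{equation}
where $\lambda_i\ge0$, and $\lambda_i=0$ unless region $i$ is saturated. By Little's law, the mass of drivers taking action $(i,j)$ is $T_{ij}x_{ij}$.

\subsection{Stationary Equilibrium}

\begin{definition}\label{def:eq}
A \emph{stationary equilibrium} is a pair $(x,T)$ satisfying \eqref{eq:T}, with $x\in K$ and $x_{ii}\le b_i$ for all $i$, such that
\begin{equation}\label{eq:br}
T\cdot x=m,\qquad W(y)\le W(x)\ \text{ for all } y\in K \text{ with } T\cdot y=m .
\end{equation}
It is \emph{unsaturated} if $x_{ii}<b_i$ for all $i$.
\end{definition}

The first condition conserves mass. The second says that a single driver, whose possible rate vectors are the vectors $y/m$, cannot earn more than the population average. The unsaturated equilibria are exactly those of LDC's Definition~2.1. The saturated states correspond to the oversupply states of their Section~3.4 (see Appendix~\ref{app:sat}).

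\begin{lemma}\label{lem:br}
Let $x\in K$ and let $T$ have positive entries. Then \eqref{eq:br} holds if and only if $W(x)>0$ and
\begin{equation}\label{eq:key}
T\cdot y\ \ge\ m\,\frac{W(y)}{W(x)}\quad\text{for all } y\in K,\ \text{ with equality at } y=x .
\end{equation}
Moreover, \eqref{eq:key} holds if and only if $x$ maximizes $g\cdot y$ over $y\in K$, where $g=m\nabla W/W(x)-T$.
\end{lemma}

\begin{proof}
Every nonzero $y\in K$ can be rescaled so that $T\cdot y=m$. Since $W$ is linear and is positive somewhere on $K$, this gives the first equivalence. Next, \eqref{eq:key} says that $g\cdot y\le0=g\cdot x$ on $K$, so it makes $x$ a maximizer. Conversely, a maximizer satisfies $g\cdot x=0$, by comparison with $y=0$ and $y=2x$.
\end{proof}

For continuous $f_i$ and $\lambda=0$, the vector $g$ is the gradient at $x$ of the potential
\[
\Psi(x)=m\log W(x)-\sum_{i\ne j}t_{ij}x_{ij}-\sum_i\int_0^{x_{ii}}\big(t_i+f_i(s)\big)\dif s .
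\]
By linear programming duality, $x$ maximizes $\nabla\Psi(x)\cdot y$ over $K$ exactly when it is a KKT point of $\Psi$ on $K$. The lemma thus contains LDC's Theorem~2.3, which requires no monotonicity.

\begin{proposition}\label{prop:eq}
Suppose that each $f_i$ is positive, continuous and strictly increasing on $[0,b_i]$.
\begin{itemize}
\item[(a)] A stationary equilibrium $(x,T)$ exists.
\item[(b)] All stationary equilibria have the same supply rates $x_{ii}$.
\item[(c)] The equilibrium rate vectors are exactly the solutions of
\begin{equation}\label{eq:flow}
\min\Big\{\sum_{i\ne j}t_{ij}y_{ij}:\ y\in K,\ y_{ii}=x_{ii}\text{ for all } i\Big\}.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $P=\{y\in K:y_{ii}\le b_i\text{ for all }i\}$. On $P$, the function $\Psi$ is finite somewhere, and it tends to $-\infty$ as $W(y)\to0$ or $\|y\|\to\infty$. It therefore has a maximizer $x$ with $W(x)>0$, and this $x$ also maximizes $\nabla\Psi(x)\cdot y$ over $P$. Linear programming duality gives multipliers $\lambda_i\ge0$, zero unless $x_{ii}=b_i$, such that $x$ maximizes $\nabla\Psi(x)\cdot y-\sum_i\lambda_iy_{ii}$ over $K$. With $T$ defined by \eqref{eq:T}, this linear function is $g\cdot y$, and Lemma~\ref{lem:br} applies.

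(b) Let $(x,T)$ and $(x',T')$ be equilibria, and put $\rho=W(x')/W(x)$. Applying \eqref{eq:key} to both gives
\[
\sum_i(T_{ii}-T'_{ii})(x_{ii}-x'_{ii})=(T-T')\cdot(x-x')\le m\,(2-\rho-\rho^{-1})\le0 .
\]
If $x_{ii}<x'_{ii}$, then $\lambda_i=0$ and so $T_{ii}<T'_{ii}$; the opposite case is symmetric. Hence every term with $x_{ii}\ne x'_{ii}$ is positive, and there can be no such term.

(c) Let $(x,T)$ be any equilibrium and let $y$ be feasible in \eqref{eq:flow}. Then $W(y)=W(x)$, so $T\cdot y\ge T\cdot x$ by \eqref{eq:key}. Thus $x$ solves \eqref{eq:flow}. If $y$ also solves it, then $T\cdot y=m$, and $(y,T)$ satisfies \eqref{eq:br}.
\end{proof}

We say that the travel times have a \emph{tie} if, for some cycle of $k\ge3$ distinct regions $i_1,\dots,i_k$ with $i_{k+1}=i_1$, one can choose
\[
s_\ell\in\{t_{i_\ell i_{\ell+1}},\,-t_{i_{\ell+1}i_\ell}\}\quad\text{with}\quad s_1+\dots+s_k=0 .
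\]
Ties are impossible for $N\le2$, and in general they are confined to finitely many hyperplanes. Without ties, \eqref{eq:flow} has only one solution. This is a standard fact about network flows, proved in Appendix~\ref{app:ties}.

\section{Ride-Matching and Sojourn Times}\label{sec:match}

We now fix one region and drop its index. Rates and masses are per unit area. The supply rate is $x\in[0,b)$, vehicles move at speed $v>0$, and waiting customers abandon at rate $\theta>0$.

\subsection{Waiting and Pick-up Times}

A newly available driver takes the nearest waiting customer within distance $R_c$, if there is one. A new customer takes the nearest idle driver within distance $R_d$, if there is one.\footnote{We name the radii as in LDC's formulas. The verbal description in their Section~3.2 interchanges the names.} Let $w$ be a driver's mean waiting time. Waiting customers and idle drivers are modeled as spatial Poisson processes with densities
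\[
\mu^c=(b-x)/\theta,\qquad \mu^d=xw .
\]
A driver has to wait with probability $p=e^{-\pi\mu^cR_c^2}$. Drivers enter and leave the idle pool at equal rates, so $xp=b(1-e^{-\pi\mu^dR_d^2})$. The mean waiting and pick-up times in LDC's theorem are
\begin{align}
w&=\frac{-\log(1-xp/b)}{\pi xR_d^2},\label{eq:w}\\
\tau&=\frac1v\int_0^{R_c}\big(e^{-\pi\mu^cr^2}-p\big)\dif r
+\frac{b}{vx}\int_0^{R_d}\big(e^{-\pi\mu^dr^2}-e^{-\pi\mu^dR_d^2}\big)\dif r .\label{eq:tau}
\end{align}
We take these formulas as the definition of the model. At $x=0$ they are read as limits, so that $w=p/(\pi bR_d^2)$. The radii range over $R_c\ge0$ and $R_d>0$, since $R_d=0$ gives an infinite wait.

\subsection{A Change of Coordinates}

Write $z^+=\max(z,0)$ and $D=(0,1]\times(0,\infty)$. The set $D$ does not depend on $x$.

\begin{lemma}\label{lem:F}
For each $x\in[0,b)$, the map $(R_c,R_d)\mapsto(p,w)$ is a bijection onto $D$, and $w+\tau$ equals
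\begin{equation}\label{eq:F}
F(x,p,w)=w+\frac1v\int_0^\infty\Big[\big(e^{-\pi(b-x)r^2/\theta}-p\big)^+
+\Big(p-b\int_0^{\pi wr^2}e^{-xs}\dif s\Big)^+\Big]\dif r .
\end{equation}
The function $F$ is strictly increasing in $x$ and convex in $(p,w)$.
\end{lemma}

\begin{proof}
Each $p\in(0,1]$ comes from exactly one $R_c$. Given $p$, each $w>0$ comes from exactly one $R_d$, by \eqref{eq:w}. Equation \eqref{eq:w} can be written as $p=b\int_0^{\pi wR_d^2}e^{-xs}\dif s$, and therefore
\[
\frac bx\big(e^{-\pi xwr^2}-e^{-\pi xwR_d^2}\big)
=b\int_{\pi wr^2}^{\pi wR_d^2}e^{-xs}\dif s
=p-b\int_0^{\pi wr^2}e^{-xs}\dif s .
\]
This quantity is positive exactly for $r<R_d$, and $e^{-\pi\mu^cr^2}-p$ is positive exactly for $r<R_c$. So \eqref{eq:tau} gives \eqref{eq:F}.

For $r>0$, both expressions under the positive parts increase strictly with $x$. The second is positive for small $r$, so $F$ increases strictly. Both expressions are also convex in $(p,w)$, because $\int_0^ze^{-xs}\dif s$ is concave in $z$. Positive parts and integrals preserve convexity.
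\end{proof}

The monotonicity has a simple meaning. Suppose that supply rises and the platform keeps $p$ and $w$ unchanged. A new driver finds fewer waiting customers, and an idle driver has more rivals for each new customer. To match them as promptly as before, the platform must send both farther.

\section{Dynamically Optimized Matching Radii}\label{sec:opt}

For $R>0$, let
\[
u(x,R)=\frac{-\log\big(1-\frac xb\,e^{-\pi(b-x)R^2/\theta}\big)}{\pi R^2},
\qquad
H(x,R)=\pi b\int_0^Rr^2e^{-\pi u(x,R)r^2}\dif r .
\]
By \eqref{eq:w}, $u(x,R)$ is the density $xw$ of idle drivers when both radii equal $R$.

\begin{proposition}[Optimal Radii]\label{prop:radii}
For each $x\in[0,b)$, the sum $w+\tau$ given by \eqref{eq:w}--\eqref{eq:tau} has exactly one minimizer $(R_c,R_d)$. It is $R_c=R_d=R^*(x)$, where $R^*(x)$ is the unique positive solution of $H(x,R)=v$. The function $R^*$ is continuous.
\end{proposition}

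\begin{proof}
In the interior of $D$, the radii are smooth functions of $(p,w)$. The two terms in \eqref{eq:F} are integrated up to $R_c$ and $R_d$, where they vanish, so Leibniz's rule gives
\[
\frac{\partial F}{\partial p}=\frac{R_d-R_c}{v},\qquad
\frac{\partial F}{\partial w}=1-\frac{\pi b}{v}\int_0^{R_d}r^2e^{-\pi xwr^2}\dif r .
\]
The critical points thus correspond to $R_c=R_d=R$ with $H(x,R)=v$.

Since $u$ is nonincreasing in $R$, the continuous function $H$ is strictly increasing in $R$. Also $0\le\pi uR^2\le-\log(1-x/b)$, which gives
\[
\pi(b-x)R^3/3\ \le\ H(x,R)\ \le\ \pi bR^3/3 .
\]
So there is exactly one critical point. By convexity it minimizes $F(x,\cdot,\cdot)$ on $D$. It is the only minimizer, because the midpoint between it and any other would be an interior minimizer, and hence a second critical point.

Finally, for small $\varepsilon>0$, the inequalities $H(x,R^*-\varepsilon)<v<H(x,R^*+\varepsilon)$ persist under small changes of $x$. So $R^*$ is continuous.
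\end{proof}

For $x>0$, put $\beta=R\sqrt{\pi u}$. One integration by parts gives $H=\frac b4u^{-3/2}\big(\erf\beta-\frac2{\sqrt\pi}\beta e^{-\beta^2}\big)$. Thus $H=v$ is the equation of LDC's Proposition~4.1,
\[
\Big(\frac b{4v}\Big)^{2/3}\Big(\erf\beta-\frac2{\sqrt\pi}\,\beta e^{-\beta^2}\Big)^{2/3}=u .
\]

\begin{theorem}[Monotone Sojourn Time]\label{thm:main}
In each region $i$, let $f_i(x)$ be the value of $w+\tau$, given by \eqref{eq:w}--\eqref{eq:tau}, at the optimal radii $R_c=R_d=R_i^*(x)$.
\begin{itemize}
\item[(a)] The function $f_i$ is strictly increasing on $[0,b_i)$. It is also continuous and bounded, and we define $f_i(b_i)$ as its limit at $b_i$.
\item[(b)] The game has a stationary equilibrium, possibly with saturated regions, and all equilibria have the same supply rates. The full rate vector is unique if and only if \eqref{eq:flow} has a unique solution. In particular, it is unique if the travel times have no ties.
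\item[(c)] If there are no ties and $m<\min_ib_i\big(t_i+f_i(b_i)\big)$, then there is exactly one equilibrium $(x,T)$, and it is unsaturated.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $x<x'$, and let $(p',w')$ be optimal at $x'$. By Lemma~\ref{lem:F},
\[
f(x)\ \le\ F(x,p',w')\ <\ F(x',p',w')\ =\ f(x').
\]
Continuity of $f$ follows from that of $R^*$. For the bound, take $p=1$ in \eqref{eq:F} and raise $x$ to $b$. For every $w>0$, this gives
\begin{equation}\label{eq:bound}
f(x)\ \le\ w+\frac1v\int_0^\infty e^{-\pi bwr^2}\dif r\ =\ w+\frac1{2v\sqrt{bw}} .
\end{equation}

(b) By (a), Proposition~\ref{prop:eq} applies.

(c) A saturated region $i$ would hold mass at least $b_i(t_i+f_i(b_i))>m$, so there is none. Hence $\lambda=0$, and $T$ is determined by $x$, which is unique by (b).
\end{proof}

Part (a) contains the first assertion of LDC's Theorem~4.2, and parts (b) and (c) are the corrected form of the second. By (b), if one equilibrium is unsaturated then all are. So whenever the game has an equilibrium in LDC's sense, admitting saturation adds no new ones. In a saturated region we do not claim that the extra delay $\lambda_i$ is unique.

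\section{Counterexamples}\label{sec:ex}

Both examples use the optimal radii. They show that the two qualifications in Theorem~\ref{thm:main}(b) cannot be dropped.

\begin{example}[Existence requires saturation]\label{ex:sat}
The minimum over $w$ of the right side of \eqref{eq:bound} is
\[
\bar f=3\,(16v^2b)^{-1/3}.
\]
With one region and trip time $t$, an unsaturated equilibrium must satisfy $m=x(t+f(x))<b(t+\bar f)$. For the parameters $b=2$, $v=1/2$, $t=10$ of LDC's Table~2, there is therefore none when $m\ge23$. LDC's existence argument assumes that $w\to\infty$ as $x\to b$. This holds for fixed radii, but \eqref{eq:bound} shows that it fails for the optimal ones.
\end{example}

\begin{example}[Ties can destroy uniqueness]
Take four regions with the same $b,\theta,v$, with all $t_{ij}=1$, and with $q_{13}=q_{24}=q_{33}=q_{44}=1$. Fix $s\in(0,b)$, put $\sigma=1+f(s)$, and set
\[
c_1=c_2=\sigma+1,\qquad c_3=c_4=\sigma,\qquad m=(4\sigma+2)s .
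\]
For any $\alpha\in[0,s]$, let
\[
x_{ii}=s\ \text{ for all } i,\qquad x_{31}=x_{42}=\alpha,\qquad x_{32}=x_{41}=s-\alpha,
\]
with all other entries zero. Then $x\in K$, $T_{ii}=\sigma$, and $T\cdot x=W(x)=m$. No customer travels to region $1$ or $2$, so every $y\in K$ has empty flow at least $y_{11}+y_{22}$ into these regions. Hence
\[
T\cdot y\ \ge\ \sigma\sum_iy_{ii}+y_{11}+y_{22}\ =\ W(y),
\]
which is \eqref{eq:key}. We obtain a continuum of unsaturated equilibria with different repositioning strategies. The reason is that $\Psi$ is strictly concave in the supply rates but only linear in the repositioning rates.
\end{example}

\section{Conclusion}\label{sec:concl}

When a dispatch policy is described by the waiting that it imposes on drivers, radius design becomes a convex problem on a fixed domain, with an objective that increases with supply. This gives the optimal radii and the monotone sojourn time together. Monotonicity then determines the equilibrium supply rates, and repositioning reduces to a minimum-cost flow problem. These results concern the mean field formulas \eqref{eq:w}--\eqref{eq:tau}. We have not addressed how closely those formulas approximate a finite stochastic system.

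\begin{thebibliography}{99}

\bibitem[Af\`eche et~al.(2023)]{afeche}
P.~Af\`eche, Z.~Liu and C.~Maglaras. 2023. Ride-hailing networks with strategic drivers: The impact of platform control capabilities on performance. \emph{Manufacturing \& Service Operations Management}. doi:10.1287/msom.2023.1221.

\bibitem[Braverman et~al.(2019)]{braverman}
A.~Braverman, J.~G. Dai, X.~Liu and L.~Ying. 2019. Empty-car routing in ridesharing systems. \emph{Operations Research} 67(5).

\bibitem[Castillo et~al.(2025)]{castillo}
J.~C. Castillo, D.~Knoepfle and E.~G. Weyl. 2025. Matching and pricing in ride hailing: Wild goose chases and how to solve them. \emph{Management Science}. doi:10.1287/mnsc.2022.00096.

\bibitem[Courcoubetis and Dimakis(2020)]{cd20}
C.~Courcoubetis and A.~Dimakis. 2020. Closed non-atomic resource allocation games. arXiv:2007.08318.

\bibitem[Courcoubetis and Dimakis(2023)]{cd23}
C.~Courcoubetis and A.~Dimakis. 2023. Stationary equilibrium of mean field games with congestion-dependent sojourn times (extended abstract). In \emph{Proceedings of AAMAS 2023}.

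\bibitem[Lasry and Lions(2007)]{ll}
J.-M. Lasry and P.-L. Lions. 2007. Mean field games. \emph{Japanese Journal of Mathematics} 2(1), 229--260.

\bibitem[Li et~al.(2025)]{ldc}
Y.~Li, A.~Dimakis and C.~A. Courcoubetis. 2025. Repositioning, ride-matching, and abandonment in on-demand ride-hailing platforms: A mean field game approach. arXiv:2504.02346.

\bibitem[Li et~al.(2026)]{lwc}
Y.~Li, M.~Wang and C.~Courcoubetis. 2026. Myopic best-response dynamics in ride-hailing mean-field games: Convergence, multiplicity, and uniqueness. arXiv:2612.10945.

\bibitem[Smith(1979)]{smith}
M.~J. Smith. 1979. The existence, uniqueness and stability of traffic equilibria. \emph{Transportation Research Part B} 13(4), 295--304.

\bibitem[Xu et~al.(2020)]{xu}
Z.~Xu, Y.~Yin and J.~Ye. 2020. On the supply curve of ride-hailing systems. \emph{Transportation Research Part B} 132, 29--43.

\bibitem[Yang et~al.(2020)]{yang}
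H.~Yang, X.~Qin, J.~Ke and J.~Ye. 2020. Optimizing matching time interval and matching radius in on-demand ride-sourcing markets. \emph{Transportation Research Part B} 131, 84--105.

\end{thebibliography}

\appendix

\section{Uniqueness of Repositioning without Ties}\label{app:ties}

Suppose that $y\ne y'$ both solve \eqref{eq:flow}. Their midpoint $z$ is also a solution, and it is positive on every arc $(i,j)$ where $y$ and $y'$ differ. It cannot be positive on both $(i,j)$ and $(j,i)$, since lowering both entries would save time. Ignoring directions, the arcs where $y$ and $y'$ differ therefore form a nonempty simple graph.

The difference $y-y'$ has zero diagonal and equal inflow and outflow at each region, so no vertex of this graph has degree one. The graph thus contains a cycle of length at least three. Add $\varepsilon$ to $z$ on the arcs pointing along the cycle, and subtract $\varepsilon$ on those pointing against it. For small $\varepsilon$ of either sign the result is feasible, and the cost changes by $\varepsilon\sum_\ell s_\ell$, with $s_\ell$ as in the definition of a tie. Optimality of $z$ forces $\sum_\ell s_\ell=0$, which is a tie. \qed

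\section{Saturated Regions as Oversupply States}\label{app:sat}

This appendix explains the convention \eqref{eq:T} and is not needed for Theorem~\ref{thm:main}. In the oversupply states of LDC's Section~3.4, the radii are infinite, $x=b$, and no customer waits. Waiting plus pick-up time is then $w+1/(2v\sqrt{bw})$ for some $w>0$. These values fill the interval $[\bar f,\infty)$, with $\bar f$ as in Example~\ref{ex:sat}. They are exactly the values $f(b)+\lambda$ allowed by \eqref{eq:T}, because $f(b)=\bar f$, as we now check.

By \eqref{eq:bound}, $f(b)\le\bar f$. For the reverse inequality, let $x_n\uparrow b$, with minimizers $(p_n,w_n)$. Since $w_n\le f(x_n)\le\bar f$, we may assume that $(p_n,w_n)\to(p,w)\in[0,1]\times[0,\bar f]$. Fatou's lemma gives $f(b)\ge F(b,p,w)$, where $F$ is still defined by \eqref{eq:F}. This value is infinite unless $p=1$ and $w>0$, and in that case it equals $w+1/(2v\sqrt{bw})\ge\bar f$. \qed

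\end{document}
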